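# NEARLY TIGHT ROUND BOUNDS FOR SPAN METHODS ON QUADRATIC SADDLE-POINT PROBLEMS WITH RANDOMLY PLACED COSTS OVER DIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bilinearly coupled, strongly concave-convex saddle-point problems whose local costs are placed uniformly at random on a known, strongly connected digraph. The costs are smooth in mean square, and convexity and full rank are required only of their average. For quadratic costs, we show that span methods need, and can achieve, $\mathcal T\log(1/\epsilon)$ communication rounds on every such digraph, up to polylogarithmic factors. The lower bound assumes polynomially small $\epsilon$ and two condition ratios of at least two. The quantity $\mathcal T$ is computed from the graph distances by a min-plus recursion. The method that attains it sends only vectors and carries its iterate through the network. It keeps its rate on twice continuously differentiable costs after a burn-in. On directed tori, the coupling term of $\mathcal T$ is independent of the network size from dimension two on, and the curvature term from dimension four on. On other balanced digraphs, orientation costs a polynomial factor that ball growth does not detect.

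***Index Terms*—** Distributed min-max optimization, directed networks, random placement, lower bounds

## 1. INTRODUCTION AND RELATED WORK

Regression and policy evaluation lead to problems of the form
$$\min_x\max_y\; G(x)+\langle y,\overline Px\rangle-H(y).$$
Gradient descent-ascent (**GDA**) converges linearly when $G$ is smooth and convex, $H$ is smooth and strongly convex, and $\overline P$ has full column rank [3]. The optimal centralized iteration count is of order $\kappa\log(1/\epsilon)$ [4]. Here $\kappa=\max\{\kappa_P,\sqrt{\kappa_C}\}$, where $\kappa_P$ and $\kappa_C$ are condition numbers of the coupling and of the curvature.

Qureshi and Khan [1] distribute all three terms over a weight-balanced directed network and impose convexity and rank only on the averages. Their method, **GT-GDA**, converges linearly for small step-sizes. In [2], they identify a network-independent regime and study a variant that does not transmit the coupling matrices. This raises a basic question: *how much must a given directed network slow down a method that sends only vectors?*

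The standard lower bounds multiply a condition number by the diameter $\Delta$ [5, 6]; see also [7]. They place complementary costs at opposite ends of the network, which is unlikely when data are shuffled or sampled independently. Random data help in master-worker systems [8, 9]. They also weaken the effect of topology on particular decentralized methods [10–12], and [12] relates this effect to the spectral dimension of the graph. These works do not determine the optimal rate under random placement. Direction adds an obstacle: on a directed ring of $n$ nodes, every round trip takes $n$ rounds, so no node can consult its neighborhood quickly.

For a known digraph and randomly placed, mean-square smooth costs, our contributions are:

1. A graph parameter $\mathcal T$ and a method that solves quadratic problems in $\tilde O(\mathcal T\log(1/\epsilon))$ rounds, with two extensions to nonquadratic costs.
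2. A lower bound for span methods that matches this on every strongly connected digraph, up to polylogarithmic factors, for polynomially small $\epsilon$ and condition ratios of at least two.
3. Evaluations of $\mathcal T$, including $\mathcal T=O(\Delta+\Delta^{1/2}\kappa_P+\Delta^{3/4}\sqrt{\kappa_C})$ on all digraphs and $\mathcal T\asymp\Delta+\kappa$ on directed tori of fixed dimension at least four.

Several ingredients are borrowed. The levels of the method resemble gradient sliding [4, 13], nested variance reduction [14], and the Laplacian pyramid [15]. Evaluating curvature at an averaged point follows [16], and truncating heavy-tailed matrices follows [17]. The lower bound builds on the chains of [5, 7] and on finite-sum constructions [18]. The sliding method of [4] loses a factor exponential in the number of levels, whereas the damping used here loses a polynomial one.

Section 2 states the problem and defines $\mathcal T$. Section 3 develops the method, and Section 4 proves the main results. Section 5 treats specific networks, and Section 6 concludes.

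## 2. PROBLEM FORMULATION

For $n\ge2$, consider
$$\mathbf P:\ \min_{x\in\mathbb R^{p_x}}\max_{y\in\mathbb R^{p_y}}F(x,y):=\frac1n\sum_{i=1}^nf_i(x,y),\qquad f_i:=g_i(x)+\langle y,P_ix\rangle-h_i(y).$$
Let $G,H,\overline P$ be the averages of $g_i,h_i,P_i$, and let $p:=p_x+p_y$.

**Assumption 1** (Network and placement). *The network is a strongly connected digraph with $n$ nodes. A message crosses one arc per round, and local computation is free. The costs are assigned to the nodes once, by a uniformly random bijection. All nodes know the graph and the constants below.*

**Assumption 2** (Smoothness and convexity). *For all $x,x'$,*
$$\tfrac1n\textstyle\sum_i\|\nabla g_i(x)-\nabla g_i(x')\|^2\le\ell_1^2\|x-x'\|^2,$$
*and the $h_i$ satisfy the same bound with $\ell_2$. The function $G$ is convex and $H$ is $\mu$-strongly convex.*

**Assumption 3** (Coupling). *Both $\frac1n\sum_iP_i^\top P_i$ and $\frac1n\sum_iP_iP_i^\top$ have norm at most $\sigma_M^2$, and $\overline P^\top\overline P\succeq\sigma_m^2I$ with $\sigma_m>0$.*

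The nodewise bounds of [1] imply these mean-square bounds. Costs drawn i.i.d. are randomly placed once we condition on their multiset. Following [4], set
$$\mu_x:=\frac{\sigma_m^2}{\ell_2},\qquad\kappa_P:=\frac{\sigma_M}{\sqrt{\mu_x\mu}}\ge1,\qquad\kappa_C:=\max\Big\{\frac{\ell_1}{\mu_x},\frac{\ell_2}{\mu}\Big\}\ge1.$$
We use the variable $z:=(\sqrt{\mu_x}\,x,\sqrt\mu\,y)$ and write $z^*$ for the saddle-point. An *$\epsilon$-solution* satisfies $\|z-z^*\|\le\epsilon\|z^*\|$.

In a *span method* [5–7], each node keeps a subspace of $x$-vectors and a subspace of $y$-vectors, both initially zero. The holder of $f_i$ may adjoin $\nabla g_i(x)$, $\nabla h_i(y)$, $P_ix$, and $P_i^\top y$ for stored $x,y$, arbitrarily often. It may send any number of stored vectors per round, and its output must be stored. Some restriction is necessary, since all matrices could otherwise be collected in $\Delta$ rounds.

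**The network parameter.** For $m>0$, define
$$w(m):=\max\{\kappa_Pm^{-1/2},\ \kappa_C^{1/2}m^{-1/4}\},\qquad\kappa:=w(1),\qquad J:=\lceil\log_2\kappa\rceil.$$
Then $w$ is decreasing, and $w(am)\ge a^{-1/2}w(m)$ for $a\ge1$. Define $\bar m_j$ by $w(\bar m_j)=2^{-j}\kappa$, and let $m_j:=\min\{n,\lceil\bar m_j\rceil\}$. Thus $\bar m_0=1$, $\bar m_{j+1}\ge4\bar m_j$, and $m_j\le2\bar m_j$.

Let $d$ be the directed distance and $\Delta$ its maximum. Given nodes $u,v$, order all nodes $i$ by $d(u,i)+d(i,v)$, breaking ties in a fixed way. Let $\mathcal N_m(u,v)$ be the first $m$ nodes and $\rho_m(u,v)$ the $m$-th value. This is the time needed for a question asked at $u$ to be answered by $m$ nodes, with the answers delivered to $v$. Set $D_0:=d$ and
$$D_j(u,v):=\max\Big\{\rho_{m_j}(u,v),\ \min_i\big[D_{j-1}(u,i)+D_{j-1}(i,v)\big]\Big\}.\tag{1}$$
Finally,
$$T_j:=\min_{u,v}D_j(u,v),\qquad\mathcal T:=\Delta+T_J.$$
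We write $\mathcal T_P$ for the same quantity computed with $w(m)=\kappa_Pm^{-1/2}$.

## 3. ALGORITHM DEVELOPMENT

A global gradient can be collected in $2\Delta$ rounds. We collect it rarely and otherwise use nearby nodes, whose costs form a random sample. We first describe the quadratic case.

**Outer iteration.** Let $\Phi(z):=(\mu_x^{-1/2}\nabla_xF,-\mu^{-1/2}\nabla_yF)$, and let $\Pi$ project onto the $x$-block. The Jacobian of $\Phi+\Pi$ is $B+C$, where $B$ and $C$ are the averages of
$$B_i:=\frac1{\sqrt{\mu_x\mu}}\begin{bmatrix}0&P_i^\top\\-P_i&0\end{bmatrix},\qquad C_i:=\begin{bmatrix}I+\nabla^2g_i/\mu_x&0\\0&\nabla^2h_i/\mu\end{bmatrix}.$$
The matrix $B$ is skew-symmetric and $C\succeq I$. Starting from $c=0$, each outer iteration collects $q=-\Phi(c)$ and adds to $c$ an approximate solution of $(B+C)z=q$.

**Itinerary.** The inner routine has a parameter $\Omega\ge1$. Put $N:=2^K$ and $\Theta:=2\cdot10^6\,\Omega K^2$, where $K$ is the least positive integer with $N\ge900\,\Theta(K+1)$. Thus $N=O(\Omega\ln^3(2\Omega))$.

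An *itinerary* consists of nodes $v_0,\dots,v_N$ and times $\theta_0,\dots,\theta_N$ such that
$$\theta_{k\tau}-\theta_{(k-1)\tau}\ge\rho_{m_j}(v_{(k-1)\tau},v_{k\tau})\qquad(\tau=2^j\le N,\ 1\le k\le N/\tau).$$
The state of the routine is at node $v_t$ at time $\theta_t$. The *batch* $\mathcal N_{j,k}:=\mathcal N_{m_j}(v_{(k-1)\tau},v_{k\tau})$ receives a question from stop $(k-1)\tau$ and answers it at stop $k\tau$.

Fix a failure probability $\delta\in(0,1)$ and let $L:=\ln(4n^3p\kappa/\delta)$. In a batch of size $m<n$, each member caps the singular values of its $B_i$ at $\kappa_P\sqrt{m/L}$ and those of its $C_i$ at $2\kappa_C\sqrt{m/L}$. Nothing is capped if $m=n$. The batch averages form $\hat A_{j,k}=[\hat B_{j,k}\ \ \hat C_{j,k}]$, an estimate of $A:=[B\ \ C]$. Only its products with vectors are transmitted.

**Tracking.** Let $z_t=0$ for $t\le0$, and define
$$U_t:=\frac1N\sum_{s\le t}s\,z_s,\qquad V_t:=\frac1N\sum_{s\le t}(t-s+1)z_s,\qquad X_t:=(U_t,V_t).$$
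The routine tracks $AX_t$. For $\tau=2^j$, let $\pi_{j,k}$ be the polynomial of degree at most two that interpolates $X$ at $(k-1)\tau$, $(k-2)\tau$, and $(k-3)\tau$. The difference
$$\varphi_{j,k}:=\pi_{j,k}-\pi_{j+1,\lfloor k/2\rfloor}$$
is known at stop $(k-1)\tau$. Its three coefficients are the question sent to $\mathcal N_{j,k}$. Since $\varphi_{j,0}=0$, no question is needed for $k=0$.

For $1\le t\le N$, put $k_j:=\lfloor(t-1)/2^j\rfloor$ and
$$\hat Y_t:=\sum_{j<K}\hat A_{j,k_j}\varphi_{j,k_j}(t),\qquad\hat Y_0:=0.\tag{2}$$
The iterate $z_t$ is defined by
$$\hat Y_t-\hat Y_{t-1}-\frac tNq+\Theta\sum_{j:\,2^j\mid t}(z_t-z_{t-2^j})=0.\tag{3}$$
This update is explicit because $\hat Y_t$ depends only on earlier iterates. The last sum damps the trajectory at every dyadic time scale.

> **Algorithm 1** Inner routine for $(B+C)z=q$
>
> **Require:** $q$, $\Omega$, and an itinerary.
>
> **For** $t=0,\dots,N-1$, at node $v_t$ and time $\theta_t$:
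> 1. For each $j<K$ such that $k=t/2^j$ is an integer, receive $\hat A_{j,k}\varphi_{j,k}$ if $k\ge1$, and send $\varphi_{j,k+1}$ to $\mathcal N_{j,k+1}$.
> 2. Compute $\hat Y_{t+1}$ and $z_{t+1}$ from (2) and (3).
> 3. Send the state to $v_{t+1}$.
>
> **Return** $\bar z:=\frac1N\sum_{t=1}^Nz_t$.

The state consists of running sums and a constant number of vectors per level. Questions and answers travel along shortest-path trees, and answers are summed on the way. At most one batch per level is active in any round, so each arc carries $O(K)$ vectors per round. The capped matrices are polynomials in the local matrices, so the method is a span method.

## 4. MAIN RESULTS AND CONVERGENCE ANALYSIS

**Theorem 1.** *Consider $\mathbf P$ under Assumptions 1–3, and let $\epsilon\le1/2$. In each case below, a method sending $O(L)$ vectors per arc and round gives every node an $\epsilon$-solution, with probability at least $1-\delta$ over the placement.*

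*(a) For quadratic costs, $O(L^4\,\mathcal T\ln(1/\epsilon))$ rounds suffice.*

*(b) For twice continuously differentiable costs, the same bound holds, using local Hessians, up to an additive term that depends on the instance and placement but not on $\epsilon$.*

*(c) For arbitrary costs, $O(L^6(\Delta\sqrt{\kappa_C}+\mathcal T_P)\ln(1/\epsilon))$ rounds suffice.*

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Fix any strongly connected digraph, constants with $\ell_2\ge2\mu$ and $\sigma_M\ge2\sigma_m$, and $\epsilon\le(n\kappa)^{-c_1}$. There are quadratic costs satisfying Assumptions 2 and 3, with $p=O(n^2\kappa\ln(1/\epsilon))$, such that with probability at least $0.9$ over the placement, every span method needs at least*
$$c_2\,\mathcal T\,\frac{\ln(1/\epsilon)}{\ln^3(n\kappa)}$$
*rounds to produce an $\epsilon$-solution at even one node.*

Theorems 1(a) and 2 therefore match up to a factor polylogarithmic in $n$, $\kappa$, and $\ln(1/\epsilon)$.

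### 4.1. The upper bound

**Lemma 1.** *We have $T_0=0$ and $2T_j\le T_{j+1}\le2T_j+2\Delta$. Consequently,*
$$T_k+2\Delta\le2^{k-j}(T_j+2\Delta)\qquad(k\ge j).\tag{4}$$
*Moreover, there is an itinerary with $2^K$ steps and duration $T_K$.*

*Proof.* The value of $T_0$ and the first inequality follow from the definitions. Induction on $j$ gives $D_j(u',v)\le d(u',u)+D_j(u,v)$. If $(u,v)$ attains $T_j$, take $i=v$ in (1) and use $\rho_m\le2\Delta$. This gives $D_{j+1}(u,v)\le\max\{2\Delta,2T_j+\Delta\}$.

To build an itinerary from $u$ to $v$ of duration $D_j(u,v)$, concatenate the two itineraries that attain the minimum in (1). Then postpone the last stop if necessary. ∎

**Lemma 2.** *With probability at least $1-\delta$, the estimates from every set $\mathcal N_m(u,v)$ satisfy*
$$\|\hat B-B\|\le4\kappa_P\sqrt{L/m},\qquad\|\hat C-C\|\le8\kappa_C\sqrt{L/m}.$$

*Proof.* The estimates are exact for $m=n$, so let $m<n$. Let $Z_1,\dots,Z_n$ be symmetric $p\times p$ matrices with $\frac1n\sum_iZ_i^2\preceq\nu^2I$. Clip their eigenvalues to $[-b,b]$, where $b=\nu\sqrt{m/L}$. Clipping changes an eigenvalue $s$ by at most $s^2/(4b)$, so it changes the mean by at most $\nu^2/(4b)$ in norm.

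The matrix Bernstein inequality [19] concerns sums of independent, centered, symmetric matrices of norm at most $R$, whose second moments have a sum of norm at most $v$. It bounds the probability that the sum has norm at least $t$ by $2p\exp\big(-\frac{t^2/2}{v+Rt/3}\big)$. It also holds for sampling without replacement [20]. Take $R=2b$, $v=m\nu^2$, and $t=3\nu\sqrt{mL}$. The clipped sample mean is then within $4\nu\sqrt{L/m}$ of the original mean, except with probability $2pe^{-L}$.

Apply this to $Z_i=\operatorname{diag}(I,-I)B_i$ with $\nu=\kappa_P$, and to $Z_i=C_i$ with $\nu=2\kappa_C$. Each of the at most $n^3$ node sets holds a uniformly random set of costs. A union bound finishes the proof. ∎

The next lemma is deterministic. It lets the estimates change arbitrarily from batch to batch, which is what allows the state to move.

**Lemma 3.** *Let $B$ be skew-symmetric and $C\succeq I$ be symmetric, with $\|B\|\le\Omega$ and $\|C\|\le\Omega^2$. Suppose that*
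$$\|\hat B_{j,k}-B\|\le2^{-j}\Omega,\qquad\|\hat C_{j,k}-C\|\le4^{-j}\Omega^2$$
*for all batches. If $(B+C)z^\circ=q$, then $\|\bar z-z^\circ\|\le\|z^\circ\|/30$.*

*Proof.* Set $z_t:=z^\circ$ for $t>N$. Write $e_t:=z_t-z^\circ$, $\Sigma_t:=\sum_{s=1}^te_s$, and $E_t:=\hat Y_t-AX_t$. Define
$$\mathcal D:=\|e_N\|^2+\sum_{j=0}^K\sum_{k=1}^{N/2^j}\|z_{k2^j}-z_{(k-1)2^j}\|^2.$$

*Step 1: energy.* The definitions give
$$A(X_t-X_{t-1})-\tfrac tNq=\tfrac tNBe_t+\tfrac1NC\Sigma_t.$$
Take the inner product of (3) with $e_t$ and sum over $t$. The $B$-term vanishes, and $\sum_t\langle C\Sigma_t,\Sigma_t-\Sigma_{t-1}\rangle\ge\frac12\|\Sigma_N\|^2$. At each level, the damping telescopes by the identity $2\langle a-b,a\rangle=\|a-b\|^2+\|a\|^2-\|b\|^2$. Summing the error term by parts, with $E_0=0$ and $e_{N+1}=0$, yields
$$\frac{\|\Sigma_N\|^2}{2N}+\frac\Theta2\mathcal D\le\frac{\Theta(K+1)}2\|z^\circ\|^2+\sum_{t=1}^N\langle E_t,z_{t+1}-z_t\rangle.\tag{5}$$

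*Step 2: variation.* Let $\mathcal V$ be the supremum of $\sum\|z_b-z_a\|^2$ over families of integer intervals $[a,b]$ with disjoint interiors. We use the Rademacher–Menshov argument. The part of any such interval inside $[0,N+1]$ splits into at most two dyadic intervals per level and possibly $[N,N+1]$. Different intervals use different pieces. By Cauchy–Schwarz,
$$\mathcal V\le(2K+3)\mathcal D\le5K\mathcal D.\tag{6}$$

*Step 3: tracking error.* Since $\pi_{K,0}=0$, the differences $\varphi_{j,k_j}$ sum to $\pi_{0,t-1}$. Hence
$$E_t=\sum_{j<K}(\hat A_{j,k_j}-A)\varphi_{j,k_j}(t)+A\big(\pi_{0,t-1}(t)-X_t\big).\tag{7}$$
Fix $j<K$, $\tau=2^j$, and $0\le k<N/\tau$. Put $t_0=(k-7)\tau$, and let $\omega_{j,k}$ be the diameter of $\{z_s:t_0\le s\le(k+2)\tau\}$.

In the definition of $X_t$, replace $z_s$ by $z_{t_0}$ for all $s>t_0$. The result $\tilde X=(\tilde U,\tilde V)$ is a polynomial of degree at most two in $t\ge t_0$. The replacement changes nothing for $s\le0$. Thus, for integers $t_0\le t\le(k+1)\tau$,
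$$\|U_t-\tilde U_t\|\le8\tau\,\omega_{j,k},\qquad\|V_t-\tilde V_t\|\le36\tau^2\omega_{j,k}/N.$$
This range contains the interpolation points of $\pi_{j,k}$ and $\pi_{j+1,\lfloor k/2\rfloor}$, and interpolation reproduces $\tilde X$. The Lagrange polynomials for the points $-1,-2,-3$ have absolute values summing to at most $17$ on $[0,1]$. On the real interval $[k\tau,(k+1)\tau]$, the level-$j$ polynomial in (7) therefore has norm at most
$$34\,(8\Omega+36\Omega^2/N)\,\omega_{j,k}\le1496\,\Omega\,\omega_{j,k}.$$
The same calculation, with $18$ in place of $34$, bounds the last term of (7) by $792\,\Omega\,\omega_{0,t-1}$. We include that term in level zero, whose blocks are single points.

By Markov's inequality for polynomials, the total variation of a quadratic on an interval is at most eight times its maximum norm there. Summation by parts thus bounds the contribution of block $(j,k)$ to the last sum in (5) by $9\cdot2300\,\Omega\,\omega_{j,k}^2$.

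For fixed $j$, the windows defining $\omega_{j,k}$ form nine families with disjoint interiors, so $\sum_k\omega_{j,k}^2\le9\mathcal V$. By (6), the last sum in (5) is at most
$$81\cdot2300\,\Omega K\,\mathcal V\le10^6\,\Omega K^2\mathcal D=\Theta\mathcal D/2.$$
It follows that $\|\bar z-z^\circ\|^2=\|\Sigma_N\|^2/N^2\le\Theta(K+1)\|z^\circ\|^2/N\le\|z^\circ\|^2/900$. ∎

**Lemma 4.** *Under Assumptions 2 and 3, let $u(c)$ solve $\Phi(u)+\Pi(u-c)=0$. If every outer iteration satisfies $\|c^+-u(c)\|\le\|c-u(c)\|/30$, then two iterations multiply $\|c-z^*\|$ by at most $2/3$.*

*Proof.* The operator $\Phi+\Pi$ is $1$-strongly monotone, so $\|u(c)-z^*\|\le\|\Pi(c-z^*)\|$. The conjugate $H^*$ is $\ell_2^{-1}$-strongly convex. Hence $\max_yF=G(x)+H^*(\overline Px)$ is $1$-strongly convex in the scaled variable. Its proximal map sends $\Pi c$ to $\Pi u(c)$, which gives $\|\Pi(u(c)-z^*)\|\le\frac12\|\Pi(c-z^*)\|$.

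Let $e=\|c-z^*\|$. Then $\|c^+-u(c)\|\le e/15$, so
$$\|c^+-z^*\|\le\tfrac{16}{15}e,\qquad\|\Pi(c^+-z^*)\|\le\tfrac{17}{30}e.$$
After one more iteration, the error is at most $(\frac{17}{30}+\frac{16}{225})e\le\frac23e$. ∎

**Proof of Theorem 1.** *(a)* Take $\Omega=4\sqrt L\,\kappa$. If $m_j<n$, then $w(m_j)\le2^{-j}\kappa$. Otherwise the estimates are exact. Lemma 2 therefore supplies the hypotheses of Lemma 3. Since $z^\circ=u(c)-c$, Lemma 4 applies.

We have $2^{K-J}=O(L^{7/2})$. By Lemma 1, an outer iteration lasts $T_K+O(\Delta)=O(L^{7/2}\mathcal T)$ rounds. We need $O(\ln(1/\epsilon))$ of them.

*(b)* Evaluate the local Hessians at the current $c$. The outer map becomes $c\mapsto c-S(c)\Phi(c)$, where the matrix $S(c)$ represents Algorithm 1 and is continuous in $c$. Since $\Phi(z^*)=0$, this map has derivative $I-S(z^*)\Phi'(z^*)$ at $z^*$.

That derivative is the error map of part (a) for the second-order Taylor expansions of the costs at $z^*$. These expansions satisfy Assumptions 2 and 3 and do not depend on the placement. With probability at least $1-\delta$, two iterations therefore contract the error by $3/4$ in some ball around $z^*$.

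With suitable constant step-sizes, **GDA** converges to $z^*$ from any start [3], and each step takes $O(\Delta)$ rounds. In phase $k$, advance **GDA** by $2^k$ steps. Then run $2^k$ outer iterations from a copy of its iterate and broadcast the result. All sufficiently late phases start these iterations inside the ball. The phase lengths grow geometrically, which gives the claim.

*(c)* We implement the outer iteration of Lemma 4 differently. The function $\Psi(z):=G(x)+H(y)-\frac\mu2\|y\|^2$ is convex and $\kappa_C$-smooth, and $u=u(c)$ solves $\nabla\Psi(u)+(B+I)u=\Pi c$.

Put $\gamma=\sqrt{\kappa_C}+1$ and $\beta=1/(\gamma+1)$. Starting from $a=z=c$, set $\hat a=(1-\beta)a+\beta z$ and find $z^+$ such that
$$r:=\nabla\Psi(\hat a)+(B+I)z^+-\Pi c+\gamma(z^+-z)\quad\text{satisfies}\quad\|r\|\le\|z^+-z\|.$$
Then set $a^+=(1-\beta)a+\beta z^+$ and repeat.

Let $\psi(a):=\Psi(a)-\Psi(u)-\langle\nabla\Psi(u),a-u\rangle$. Smoothness and convexity give
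$$\psi(a^+)\le(1-\beta)\psi(a)+\beta\langle\nabla\psi(\hat a),z^+-u\rangle+\tfrac12\kappa_C\beta^2\|z^+-z\|^2.$$
Since $\nabla\psi(\hat a)=r-(B+I)(z^+-u)-\gamma(z^+-z)$, the inner product is at most
$$\tfrac\gamma2\|z-u\|^2-\tfrac{\gamma+1}2\|z^+-u\|^2-\tfrac{\gamma-1}2\|z^+-z\|^2.$$
As $\kappa_C\beta\le\gamma-1$, the quantity $\psi(a)+\frac12\|z-u\|^2$ contracts by $1-\beta$. Thus $O(L/\beta)$ steps give the accuracy required by Lemma 4.

The increment $z^+-z$ solves a system with matrix $I+\beta B$, and relative error $(1+\beta^{-1}+\kappa_P)^{-1}$ ensures the condition on $r$. This takes $O(L)$ calls of Algorithm 1 on exact residuals. These calls use $\beta B$ in place of $B$, together with $\hat C=C=I$, $m_j=\min\{n,4^j\}$, and $\Omega=1+4\sqrt L\,\beta\kappa_P$.

Let $j\ge0$ be the least integer with $2^j\ge\beta\kappa_P$. Lemma 1 gives $T_j\le2\beta\mathcal T_P$, and $2^{K-j}=O(L^{7/2})$. By (4), each call lasts $O(L^{7/2}(\Delta+\beta\mathcal T_P))$ rounds. Multiplying these counts proves the claim. ∎

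### 4.2. The lower bound

A *word* is a finite sequence $S_1,\dots,S_M$ of nonempty sets of cost indices. Its *weight* is $\sum_t\ln(1+\lambda_t)$, where $\lambda_t:=4/w(n/|S_t|)$. A directed walk *serves* the word if it visits a holder of some cost in each of $S_1,\dots,S_M$, in that order. One visit may serve consecutive sets. Write $\Lambda:=\ln(1/\epsilon)$.

**Lemma 5.** *Let $\ell_2\ge2\mu$, $\sigma_M\ge2\sigma_m$, and $\epsilon\le(n\kappa)^{-2}$. Take at most $n^2$ words, each of weight at most $\Lambda/6$. There are quadratic costs satisfying Assumptions 2 and 3, with $p=O(n^2\kappa\Lambda)$, such that the following holds for every placement. If a span method produces an $\epsilon$-solution in $T$ rounds, then each word is served by a walk of length at most $T$.*

*Proof.* We build one block of variables per word and take the direct sum.

*Construction.* Put $\lambda_0=\lambda_{M+1}=0$ and $a_t=\lambda_t+\lambda_{t+1}$ for $0\le t\le M$. With standard basis vectors $\mathbf e_0,\dots,\mathbf e_M$, define
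$$b_t:=\lambda_t^{-1/2}\big(a_{t-1}^{-1/2}\mathbf e_{t-1}-a_t^{-1/2}\mathbf e_t\big),\qquad n_t:=\frac n{|S_t|},\qquad\chi_{it}:=n_t\mathbf 1\{i\in S_t\}.$$
Call $t$ a *coupling link* if $w(n_t)=\kappa_Pn_t^{-1/2}$, and a *curvature link* otherwise. For $\xi\in\mathbb R^{M+1}$ and $\eta\in\mathbb R^M$, let
$$\phi_i:=\tfrac12\|\xi\|^2-\tfrac12\|\eta\|^2-\xi_0+\sum_{\text{coupling}}\chi_{it}\eta_t\langle b_t,\xi\rangle+\tfrac12\sum_{\text{curvature}}\chi_{it}\langle b_t,\xi\rangle^2.$$
If $\kappa_C=\ell_1/\mu_x$, take $f_i=\phi_i$ with $(\xi,\eta)=(\sqrt{\mu_x}x,\sqrt\mu y)$. Otherwise take $f_i=-\phi_i$ with $(\eta,\xi)=(\sqrt{\mu_x}x,\sqrt\mu y)$.

In both cases, replace the term $\frac{\mu_x}2\|x\|^2$ by $\sigma_m\langle y',x\rangle-\frac{\ell_2}2\|y'\|^2$, where $y'$ is an additional maximized variable. Maximizing over $y'$ restores the original term. Each link has weight at least $\ln(1+4/\kappa)\ge1/\kappa$, so $M\le\kappa\Lambda$.

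*Assumptions.* The averages of $\chi_{it}$ and $\chi_{it}^2$ over $i$ are $1$ and $n_t$. Since $\|b_t\|^2\le2/\lambda_t^2$, coupling links satisfy $n_t\|b_t\|^2\le\kappa_P^2/8$, and curvature links satisfy $n_t\|b_t\|^4\le\kappa_C^2/64$. Vectors $b_t$ with indices of equal parity are orthogonal. Hence, for any scalars $s_t$,
$$\Big\|\sum_ts_tb_t\Big\|^2\le2\sum_ts_t^2\|b_t\|^2,\qquad\sum_t\frac{\langle b_t,\xi\rangle^2}{\|b_t\|^2}\le2\|\xi\|^2.$$
In the scaled variables, the coupling links thus have mean-square constant at most $\kappa_P/2$ on both sides. The curvature links have constant at most $\kappa_C/4$.

After unscaling, the coupling constant is at most $\sigma_M/2+\sigma_m\le\sigma_M$. The $\xi$-block has smoothness constant at most $\ell_1/4$ in the first case and $\mu+\ell_2/4\le\ell_2$ in the second. The $y'$-block gives $\overline P^\top\overline P\succeq\sigma_m^2I$. The remaining conditions are immediate.

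*The solution.* The vector $\xi^*$ minimizes $\frac12\|\xi\|^2+\frac12\sum_t\langle b_t,\xi\rangle^2-\xi_0$. Write $\xi_t^*=\sqrt{a_t}\,\alpha_t$ and $\beta_t=(\alpha_{t-1}-\alpha_t)/\lambda_t$, with $\beta_0=\sqrt{a_0}$ and $\beta_{M+1}=0$. Stationarity gives
$$\beta_t=\beta_{t+1}+a_t\alpha_t,\qquad\alpha_{t-1}=\alpha_t+\lambda_t\beta_t.$$
Running these recursions backward and using $1+a_t\le(1+\lambda_t)(1+\lambda_{t+1})$, we get $0<\beta_0\le\alpha_M\prod_t(1+\lambda_t)^3$. Since $a_t\ge4/\kappa$,
$$\xi_M^*\ge4\sqrt\epsilon/\kappa\ge4n\epsilon.$$
Strong monotonicity gives $\|(\xi^*,\eta^*)\|\le1$ in each block. The variable $y'$ at most doubles the squared norm, so $\|z^*\|\le\sqrt2\,n$. Every $\epsilon$-solution therefore has $\xi_M\ne0$ in every block.

*Propagation.* In a given block, assign index $t$ to $\xi_t$, $\eta_t$, and the corresponding coordinate of $y'$. A local operation can raise the largest index in a node's memory from $t-1$ to $t\ge1$ only if the node holds a cost in $S_t$. It cannot skip an index. Tracing a nonzero $\xi_M$ backward through messages and local operations yields the required walk. ∎

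**Proof of Theorem 2.** Let $L_0=\ln(n\kappa)$, so $\Lambda\ge c_1L_0$, and take $c_1$ large. Below, $\gtrsim$ hides absolute constants. We apply Lemma 5 to two kinds of words.

*Alternating words.* For each pair $i<i'$, take the longest word of weight at most $\Lambda/6$ that alternates between $\{i\}$ and $\{i'\}$. Since $w(n)\ge n^{-1/2}$, each link has weight $O(L_0/(1+w(n)))$. Under any placement, the holders of some pair have round-trip distance at least $\Delta$. Therefore
$$T\gtrsim(1+w(n))\,\Delta\,\Lambda/L_0.\tag{8}$$

*A multiscale word.* Put $k=\lceil\log_2(10n^2J)\rceil$. Let $R\ge0$ be the largest integer such that $m_R\le n/2$ and $12kR\,2^R\le\kappa$. Then $R<J$.

For $1\le j\le R$, let $\mathsf S_j$ be a list of $k$ independent uniform sets of size $s_j=\lfloor n/(2m_j)\rfloor$. Let $\mathsf W_0$ be empty, and define by concatenation
$$\mathsf W_j:=\mathsf S_j\,\mathsf W_{j-1}\,\mathsf W_{j-1}.$$
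For any placement, a set in $\mathsf S_j$ has no holder in $\mathcal N_{m_j}(u,v)$ with probability at least $1-s_jm_j/n\ge1/2$. By a union bound, with probability at least $0.9$ there is such a set for every $j,u,v$. By averaging, we can fix the lists so that this event has probability at least $0.9$ over the placement alone.

On this event, every walk from $u$ to $v$ serving $\mathsf W_j$ has length at least $D_j(u,v)$. This is clear for $j=0$. For $j\ge1$, the walk visits a node outside $\mathcal N_{m_j}(u,v)$, so its length is at least $\rho_{m_j}(u,v)$. It also splits into two walks serving $\mathsf W_{j-1}$. Induction and (1) prove the claim.

Since $n/s_j\le4m_j\le8\bar m_j$, each set in $\mathsf S_j$ has $\lambda\le12\cdot2^j/\kappa$. The word $\mathsf W_R$ contains $2^{R-j}$ copies of $\mathsf S_j$, so its weight is at most $12kR\,2^R/\kappa\le1$. If $R\ge1$, our last word consists of $\lfloor\Lambda\kappa/(72kR\,2^R)\rfloor$ copies of $\mathsf W_R$. Lemma 5 gives
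$$T\gtrsim2^{J-R}\,T_R\,\Lambda/L_0^2.\tag{9}$$
This also holds for $R=0$, because $T_0=0$.

By maximality, one of the two conditions on $R$ fails at $R+1$. If the second fails, then $2^{J-R}=O(L_0^2)$. If the first fails, then $\bar m_{R+1}\ge n/4$, so $2^{-R-1}\kappa\le2w(n)$ and $2^{J-R}\le8w(n)$. In both cases, (4) yields
$$\mathcal T\le2^{J-R}T_R+O\big((L_0^2+w(n))\Delta\big).$$
Together with (8) and (9), this proves $T\gtrsim\mathcal T\Lambda/L_0^3$. ∎

## 5. NETWORK EXAMPLES

**Corollary 1.** *The parameter $\mathcal T$ has the following properties.*

*(i) On every strongly connected digraph, $\mathcal T=O(\Delta+\Delta^{1/2}\kappa_P+\Delta^{3/4}\sqrt{\kappa_C})$.*

*(ii) On an undirected graph, let $r_v(m)$ be the least radius of a ball around $v$ with at least $m$ nodes. Then $\mathcal T\asymp\Delta+\min_v\max_{m\le n}r_v(m)w(m)$.*

*(iii) On a Cayley digraph of a finite abelian group with $k$ generators, $\mathcal T$ is within a factor $O(k)$ of its value on the underlying undirected graph. In particular, on directed or undirected tori of fixed dimension $k$ with equal sides,*
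$$\mathcal T\asymp n^{1/k}+\kappa_P\,n^{(1/k-1/2)_+}+\sqrt{\kappa_C}\,n^{(1/k-1/4)_+}.$$

*(iv) Join $s^3$ directed cycles of length $s\ge2$ at one hub. This balanced digraph has $\Delta<2s$ and $\mathcal T\ge s\,w(s)/2$. Its undirected version has $\mathcal T=O(s+\kappa)$.*

*Proof.* (i) Let $j$ be the largest index with $\bar m_j\le\Delta$. Place $2^j+1$ stops at spacing $a=\lfloor2^{-j}\Delta\rfloor$ along a shortest path of length $\Delta$. For $i<j$, we have $2^ia\ge2^{i-j-1}\Delta\ge\bar m_i$, so the path itself supplies the level-$i$ batches. Hence $T_j\le2\Delta$. If $j\ge J$, we are done. Otherwise $2^{J-j}\le4w(\Delta)$, and (4) applies.

(ii) Put $\Gamma_v=\max_{j\le J}2^{J-j}r_v(m_j)$. Staying at $v$ gives $T_J\le2\Gamma_v$. Conversely, start from an optimal itinerary and repeatedly choose the half of shorter duration. Let $v$ be a stop of the last block chosen. The chosen level-$j$ block lasts at most $2^{j-J}T_J$, and its batch lies within twice that distance of $v$. Thus $\Gamma_v\le2T_J$.

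It remains to compare the two maxima. We have $2^{J-j}=O(w(m_j))$, while $w(m)\le2^{J-j+1}$ for $m_{j-1}<m\le m_j$. Sizes $m>m_J$ have $w(m)\le1$ and contribute at most $\Delta$.

(iii) Adding reverse arcs cannot increase $\mathcal T$. For the other direction, let $g$ be the sum of the generators. Consider the walks from $u$ to $u+2rg$ that use each generator $2r$ times. They have length $2kr$ and cover the undirected ball of radius $r$ around $u+rg$. In particular, orientation multiplies the diameter by at most $2k$.

Take $\Gamma_v$ from the undirected graph and put $a=\lceil2^{-J}\Gamma_v\rceil$. Induction gives $D_j(u,u+2^{j+1}ag)\le2^{j+1}ka$ for $j\le J$. Since $\Gamma_v\ge2^{J-1}$ when $J\ge1$, we obtain $T_J=O(k\Gamma_v)$. For tori, use $r_v(m)\asymp m^{1/k}$ for $m\ge2$.

(iv) There is at most one walk of length less than $s$ between any two nodes. Hence $\rho_m\ge s$ for $m>s$. The first $j$ with $m_j>s$ satisfies $T_j\ge s$ and $2^{1-j}\kappa\ge w(s)$. If $j\le J$, Lemma 1 gives $T_J\ge s\,w(s)/2$. Otherwise $w(s)\le1$, and $\Delta\ge s/2$ suffices. In the undirected version, the hub has $r_v(m)\le1+m/s^3$. Since $w(m)\le\kappa m^{-1/4}$ and $n\le s^4$, part (ii) gives the claim. ∎

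Part (iii) covers the directed exponential graphs used in [1]. On a large torus, adversarial placement is much harder: Lemma 5, applied to two distant slabs, forces order $\Delta\kappa\ln(1/\epsilon)$ rounds. Part (iv) shows that (i) is sharp. It also shows that ball growth cannot replace (1) on digraphs, because the in-balls and out-balls of the hub grow like the undirected balls.

## 6. CONCLUSION

For randomly placed, mean-square smooth quadratic costs, recursion (1) determines the high-accuracy round complexity of span methods on every known strongly connected digraph. This holds up to polylogarithmic factors, under the parameter conditions of Theorem 2. The same rate is attained asymptotically for twice continuously differentiable costs. The method uses routing rather than gossip, and its constants have not been optimized. We have not proved the lower bound under nodewise smoothness with the same constants, nor a matching bound without burn-in for nonquadratic costs.
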